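\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Finite-Time Feasibility for \\ Gradient Integration in Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trust region method for safe reinforcement learning (RL) needs a way to recover from a policy that violates several constraints.
Kim, Lee, and Oh introduced gradient integration for this purpose, and their main theorem states that it reaches a feasible policy in finite time.
We give a proof consisting of one inequality for the total constraint violation and one telescoping sum.
Our contributions are: 1) the proof itself, which gives an explicit range of trust region sizes $\epsilon$ and a bound of $O(\epsilon^{-1/2})$ steps, and 2) a correction of the statement.
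The original proof relies on boundedness that its assumptions do not provide, and a two-parameter Gaussian policy shows that the theorem is false as printed.
We require only that the Hessian of the KL divergence be bounded on the initial sublevel set of the violation, which need not be compact.
\end{abstract}

\section{Introduction}

Trust region methods for safe RL improve a policy within a small neighborhood while keeping its costs below given thresholds \citep{achiam}.
If the neighborhood contains no feasible policy, a recovery step is needed.
In the safe distributional actor-critic of \citet{sdac}, this step is \emph{gradient integration}: all constraints are linearized and truncated, a quadratic program (QP) finds the shortest vector satisfying them, and the vector is clipped to the trust region.
Their Theorem 3.1 states that, for smooth convex constraints and a small trust region, finitely many such steps give a feasible policy.

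The only proof we know is the original one, and it has two drawbacks: \textbf{1)} it is long, and \textbf{2)} it needs uniform constants that the assumptions do not supply.
First, the proof takes four lemmas.
For each constraint, it divides the parameter space into two regions and follows the iterates from one to the other.
To control the clipping, it also sorts the constraints into three classes and studies how the QP solution varies with the trust region size.
Second, it takes a minimum and a maximum of gradient norms over sets that may be unbounded, and it uses at all iterates a constant constructed for one iterate.

In this paper, we follow a single number, the total violation.
Its first-order decrease is the clipping factor times the sum of the positive truncated thresholds.
The same sum bounds the length of the QP solution, so it cancels whenever the step is clipped.
This observation removes the regions, the classes, the extremal gradient norms, and the parametric analysis of the QP.
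What remains uses convexity, the Cauchy--Schwarz inequality, and the quadratic upper bound for smooth functions.

The resulting one-step inequality holds under exactly the printed assumptions.
Finite termination cannot follow from those assumptions alone (Section \ref{sec:unbounded}), and we derive it from an upper bound on the Hessian.
The same calculation also gives the conclusion whenever the uniform constants of the original proof exist, so no case covered by that proof is lost.
For completeness, we include a short proof of the other convergence theorem of \citet{sdac}, which concerns the TD($\lambda$) target distribution.

\section{Background}

\textbf{Constraints.}
A policy $\pi_\psi$ has a parameter $\psi\in\Psi$, where $\Psi$ is a Euclidean space or any convex subset of it that contains the iterates.
The parameter is \emph{feasible} if $F_k(\psi)\le d_k$ for $k=1,\dots,K$, where $F_k$ is a safety measure of the $k$th cost return.
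Given a slack coefficient $\zeta>0$, we write
\[
f_k(\psi):=F_k(\psi)-d_k+\zeta,
\]
so that feasibility means $f_k(\psi)\le\zeta$ for all $k$.
Let $H=H(\psi)$ be the Hessian of $\psi'\mapsto D_{\mathrm{KL}}(\pi_\psi\|\pi_{\psi'})$ at $\psi'=\psi$.
We write $\|x\|_H:=\sqrt{x^THx}$, $\|x\|$ for the Euclidean norm, and $a^+:=\max(a,0)$.

\textbf{Gradient Integration.}
For a trust region size $\epsilon>0$, set $r:=\sqrt{2\epsilon}$.
With $g_k:=\nabla F_k(\psi)$, the method solves
\begin{equation}
\label{eq:qp}
g^*=\operatorname*{argmin}_g\ \tfrac12\|g\|_H^2\quad\mathbf{s.t.}\ \ g_k^Tg+c_k\le0\ \ \forall k,
\qquad c_k:=\min\bigl(r\|g_k\|_{H^{-1}},\,f_k(\psi)\bigr),
\end{equation}
and moves to
\begin{equation}
\label{eq:update}
\psi'=\psi+\beta g^*,\qquad \beta:=\min(1,\,r/\|g^*\|_H),
\end{equation}
with $\beta=1$ if $g^*=0$.
The iterates are denoted by $\psi_0,\psi_1,\dots$.

\textbf{Assumptions.}
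Theorem 3.1 of \citet{sdac} lists the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] Every $F_k$ is convex and differentiable.
\item[\textbf{A2.}] Every $\nabla F_k$ is Lipschitz with constant $L>0$.
\item[\textbf{A3.}] $H(\psi)\succeq RI$ for all $\psi$, where $R>0$.
\item[\textbf{A4.}] Some $\hat\psi\in\Psi$ has $f_k(\hat\psi)<0$ for all $k$.
\end{itemize}
We fix such a point $\hat\psi$, called a Slater point, and a margin $\sigma\in(0,\zeta]$ with $f_k(\hat\psi)\le-\sigma$ for all $k$.

\section{Proposed Analysis}

We treat \textbf{1)} the feasibility theorem, which is our main subject, and \textbf{2)} the convergence of the target distribution.
The two parts are independent.

\subsection{Feasibility For Multiple Constraints}

Define the \emph{total violation} and its initial sublevel set by
\[
V(\psi):=\sum_{k=1}^K f_k(\psi)^+,\qquad \Omega:=\{\psi\in\Psi\mid V(\psi)\le V(\psi_0)\}.
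\]
The main idea is as follows.
Up to an error of order $r^2$, one step lowers $V$ by at least $\beta C$, where $C:=\sum_k c_k^+$.
Moving a fraction $C/(C+\sigma)$ of the way to $\hat\psi$ satisfies all constraints of (\ref{eq:qp}).
Hence $\|g^*\|_H\le CD/\sigma$, where $D$ bounds the $H$-distance to $\hat\psi$, and a clipped step has $\beta C\ge\sigma r/D$ whatever the value of $C$.
An unclipped step from an infeasible point gains as much.
Since $D$ grows at most linearly in time, the gains add up like a harmonic series and exhaust $V(\psi_0)$.

\begin{theorem}
\label{thm:main}
Assume A1--A4, and assume that $H(\psi)\preceq\Lambda I$ on $\Omega$ for some $\Lambda<\infty$. Define
\[
\kappa:=\sqrt{\Lambda/R},\qquad D_0:=1+\sqrt\Lambda\,\|\psi_0-\hat\psi\|,\qquad B:=D_0\,e^{2\kappa V(\psi_0)/\sigma}.
\]
If $0<\epsilon\le E:=\frac12\min\bigl(1,\frac{\sigma R}{KLB}\bigr)^2$, then gradient integration reaches a policy satisfying all constraints in at most $N:=\lceil(B-D_0)/(\kappa\sqrt{2\epsilon})\rceil$ steps.
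\end{theorem}

The proof is given in Appendix \ref{sec:proof}.
Note that $\Lambda$ exists automatically if $H$ is continuous and $\Omega$ is compact.
If $H$ is bounded on $\Psi$, one value of $E$ serves any bounded set of initial parameters, and thus all of them if $\Psi$ is bounded.
The order $\epsilon^{-1/2}$ cannot be improved for an infeasible $\psi_0$, because each step has length at most $\sqrt{2\epsilon/R}$.
Appendix \ref{sec:variants} gives better constants for bounded $\Omega$ and covers the setting of the original proof.

\subsection{Convergence of the TD($\lambda$) Target Distribution}

Let $X_t$ be the reward at time $t$, $\gamma\in(0,1)$ the discount factor, and $Z^\pi(s,a)$ the return $\sum_t\gamma^tX_t$ of a policy $\pi$ started at $(s_0,a_0)=(s,a)$.
Let $0\le\lambda<1$, and let $\mu$ be a behavioral policy with $\pi(\cdot|s)\ll\mu(\cdot|s)$, as importance sampling requires.
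The operator in Theorem 3.2 of \citet{sdac} is given, for Borel sets $U$, by
\begin{equation}
\label{eq:operator}
\Pr(\mathcal TZ(s,a)\in U)\propto\sum_{i=0}^\infty\lambda^i\,
\mathbb E_\mu\Biggl[\prod_{j=1}^i\frac{\pi(a_j|s_j)}{\mu(a_j|s_j)}\,
\mathbf 1\biggl\{\sum_{t=0}^i\gamma^tX_t+\gamma^{i+1}Z(s_{i+1},a')\in U\biggr\}\Biggr],
\end{equation}
where $a'\sim\pi(\cdot|s_{i+1})$.
Let $\bar l_p(Z,Z')$ be the supremum over $(s,a)$ of the $L^p$ distance between the cumulative distribution functions (CDFs) of $Z(s,a)$ and $Z'(s,a)$.

\begin{theorem}
\label{thm:td}
Assume that rewards are bounded, and let $Z_{n+1}=\mathcal TZ_n$.
Then $\bar l_p(Z_n,Z^\pi)\le\gamma^{n/p}\,\bar l_p(Z_0,Z^\pi)$ for $1\le p<\infty$.
If the laws of $Z_0(s,a)$ form a tight family, then $Z_n(s,a)\to Z^\pi(s,a)$ in distribution.
\end{theorem}

Boundedness and tightness are automatic for the finite state, action, and reward spaces of the original proof.
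The proof is given in Appendix \ref{sec:tdproof}.

\section{Related Work}

\textbf{Gradient Integration.}
The algorithm and the feasibility statement are due to \citet{sdac}.
Their Lemma A.2 uses the full vector $\hat\psi-\psi$ to show that the QP is solvable, and their Lemma A.3 starts from the smoothness estimate that we also use.
\citet{comoga} study a related QP for multi-objective RL, but their convergence theorem concerns a modified update with diminishing step sizes in the tabular setting.

\textbf{Error Bounds and Merit Functions.}
The tools in our proof are classical.
Moving part of the way to a Slater point is the argument behind the error bound of \citet{robinson}, which we apply to the truncated linear constraints.
The total violation is the penalty term in the merit function of \citet{han}, and \citet{ghost} use a penalty function purely as a device of analysis, as we do.
Our contribution is to combine these tools so that the truncation and the clipping cancel.

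\textbf{Finite Convergence for Inequalities.}
Aiming at tightened inequalities to obtain finite termination appears in \citet{mayne} and \citet{fukushima}.
\citet{kolobov} analyze a large class of such methods using a divergent series of gains, and their Lemma 3.3 is the lower bound on gradient norms that we rederive below.
Their analysis shows that the distance to an interior point decreases in a fixed norm.
Here the norm changes at every step, and we allow that distance to grow.

\textbf{Distributional TD($\lambda$).}
\citet{tang22} prove contraction for multi-step off-policy distributional operators, and \citet{tang24} describe the on-policy operator as a geometric mixture of multi-step operators.
Our proof of Theorem \ref{thm:td} is this known description written with a random horizon, and we claim no new idea for it.

\section{Counterexamples}

We show that neither the bound on $H$ nor the dependence of $E$ on $\psi_0$ can be deleted from Theorem \ref{thm:main}.
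Both examples have one constraint $F$ with threshold $3$ and slack $\zeta=1$, and they apply to every $0<\epsilon\le1/2$, that is, to $r\le1$.
When $c_1>0$, the solution of (\ref{eq:qp}) is
\begin{equation}
\label{eq:single}
g^*=-c_1H^{-1}\nabla F\big/\|\nabla F\|_{H^{-1}}^2 .
\end{equation}

\subsection{Unbounded Hessian}
\label{sec:unbounded}

\textbf{Setting.}
Take one state, actions $(a_1,a_2)\in\mathbb R^2$, and the cost $(1-\gamma)a_1^2$.
For $\psi=(x,y)\in\mathbb R^2$, the policy draws independent Gaussians: $a_1$ with mean $y$ and standard deviation $1$, and $a_2$ with mean $y-e^{-x}$ and standard deviation $e^{-x}$.
The expected cost return is $F=y^2+1$, which satisfies A1, A2, and A4 with $\hat\psi=0$.
For a Gaussian with mean $m$ and standard deviation $s$, the KL Hessian is the quadratic form $(dm^2+2\,ds^2)/s^2$.
Thus $H$ is the form $dy^2+(e^x\,dy+dx)^2+2\,dx^2$, that is,
\[
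H=\begin{pmatrix}3&e^x\\ e^x&1+e^{2x}\end{pmatrix}\succeq I,
\]
and A3 holds as well.

\textbf{Results.}
Start from $(x_0,y_0)=(0,11)$.
While $y_t>2$, the step is a positive multiple of $(1,-3e^{-x_t})$ by (\ref{eq:single}), and its length is at most $r\le1$.
Therefore
\[
y_t-y_{t+1}=3e^{-x_t}(x_{t+1}-x_t)\le3e\int_{x_t}^{x_{t+1}}e^{-x}\,dx .
\]
By induction and summation, $y_t\ge11-3e>2$ for all $t$.
Hence $F(\psi_t)>5$ forever, however small $\epsilon$ is.
Assumptions A1--A4 alone do not imply finite-time feasibility.

\subsection{Dependence on the Initial Parameter}
\label{sec:initial}

\textbf{Setting.}
In this example, $H$ is specified directly as a continuous matrix field.
For $\psi=(p,z)\in\mathbb R^2\times\mathbb R$, let
\[
F=\varphi(p)+z^2/2,\qquad \varphi(p):=\sqrt{1+\|p\|^2}-p_1 .
\]
The function $\varphi$ smooths $\|p\|-p_1$, a familiar example in the theory of error bounds.
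Assumptions A1, A2, and A4 hold with $L=1$ and $\hat\psi=0$.
Since $\nabla\varphi$ never vanishes, $w:=z\nabla\varphi/\max(z^2,\|\nabla\varphi\|^2)$ is continuous, and $\|w\|\le1$.
Define $H$ by $\|(q,s)\|_H^2:=\|q\|^2+(w^Tq+s)^2$, so that $\frac13I\preceq H\preceq3I$.

\textbf{Results.}
We have $\|\nabla\varphi\|^2\le2\varphi/\sqrt{1+\|p\|^2}$, and $\{\varphi=4\}$ is the unbounded parabola $p_2^2=15+8p_1$.
We can therefore choose $p$ with $\varphi(p)=4$ and $\|\nabla\varphi(p)\|\le r/2$.
At the two points $(p,\pm r/2)$, we have $w=\nabla\varphi/z$, so $He_3=(w,1)=\nabla F/z$ for the third unit vector $e_3$.
This gives $\|\nabla F\|_{H^{-1}}=|z|$ and $c_1=2z^2$, so $g^*=-2ze_3$ and $\beta=1$.
The method alternates forever between these two infeasible points.
Thus, even two-sided bounds on $H$ do not yield one $E$ for all initial parameters.

\section{Limitation}

Theorem \ref{thm:main} has one more assumption than the printed statement.
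Section \ref{sec:unbounded} shows that some addition is unavoidable, but we do not claim that ours is the weakest possible.
The constant $B$ is exponential in the initial violation, and we do not know whether this is necessary when $\Omega$ is unbounded.
As in the original theorem, the constraints must be convex and their gradients exact, so general neural network policies are not covered.

\section{Conclusion}

We have derived the finite-time feasibility of gradient integration from one inequality for the total violation.
The argument replaces the four lemmas of the original proof, gives explicit constants, and identifies the boundedness missing from the original statement.

\appendix

\section{Proof Details}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We first bound the effect of one step and then sum over time.
By (\ref{eq:update}) and A3, every step satisfies
\begin{equation}
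\label{eq:length}
\|\psi'-\psi\|\le r/\sqrt R .
\end{equation}

\begin{lemma}
\label{lem:step}
Under A1--A4, the QP (\ref{eq:qp}) has a unique solution.
If $\psi$ is infeasible and $D\ge\max(r,\|\hat\psi-\psi\|_{H(\psi)})$, then
\[
V(\psi')\le V(\psi)-\frac{\sigma r}{D}+\frac{KLr^2}{2R}.
\]
\end{lemma}

\begin{proof}
Write $f_k=f_k(\psi)$, $u=\hat\psi-\psi$, $C=\sum_kc_k^+$, and $\theta=C/(C+\sigma)$.
By convexity,
\begin{equation}
\label{eq:slater}
g_k^Tu\le-\sigma-f_k\le-\sigma-c_k\quad\forall k.
\end{equation}
Hence $g_k^T(\theta u)+c_k\le(1-\theta)C-\theta\sigma=0$, so $\theta u$ satisfies the constraints of the QP.
As $H$ is positive definite, the QP has a unique solution, and $\|g^*\|_H\le\theta\|u\|_H\le CD/\sigma$.

Let $j$ be a violated constraint.
Then $f_j>\zeta\ge\sigma r/D$, while (\ref{eq:slater}) and the Cauchy--Schwarz inequality give $\|g_j\|_{H^{-1}}\ge\sigma/D$.
Thus $C\ge c_j\ge\sigma r/D$.
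In particular $g^*\ne0$, and
\begin{equation}
\label{eq:gain}
\beta C=\min\bigl(C,\ rC/\|g^*\|_H\bigr)\ge\sigma r/D .
\end{equation}

By A2, the constraints of the QP, and (\ref{eq:length}),
\[
f_k(\psi')\le f_k+\beta g_k^Tg^*+\frac L2\|\psi'-\psi\|^2\le f_k-\beta c_k+\frac{Lr^2}{2R}.
\]
Whatever the sign of $f_k$, the number $c_k$ lies between $0$ and $f_k$, so $(f_k-\beta c_k)^+=f_k^+-\beta c_k^+$.
Taking positive parts and summing over $k$ yields
\begin{equation}
\label{eq:descent}
V(\psi')\le V(\psi)-\beta C+\frac{KLr^2}{2R},
\end{equation}
and (\ref{eq:gain}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $D_t:=D_0+\kappa rt$, so that $N$ is the first index with $D_N\ge B$.
The condition $\epsilon\le E$ means that $r\le1$ and $KLr/R\le\sigma/B$.
We may assume that $\psi_t$ is infeasible for all $t<N$.

If $t<N$ and $\psi_t\in\Omega$, then $r\le D_t<B$, and (\ref{eq:length}) gives
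\[
\|\hat\psi-\psi_t\|_{H(\psi_t)}\le\sqrt\Lambda\,\bigl(\|\hat\psi-\psi_0\|+tr/\sqrt R\bigr)\le D_t .
\]
By Lemma \ref{lem:step} and $x\ge\log(1+x)$,
\[
V(\psi_t)-V(\psi_{t+1})\ge\frac{\sigma r}{D_t}-\frac{\sigma r}{2B}\ge\frac{\sigma r}{2D_t}\ge\frac{\sigma}{2\kappa}\log\frac{D_{t+1}}{D_t}.
\]
In particular $\psi_{t+1}\in\Omega$, so by induction this holds for all $t<N$.
Summing gives $V(\psi_N)\le V(\psi_0)-\frac{\sigma}{2\kappa}\log(B/D_0)=0$, and $\psi_N$ is feasible.
\end{proof}

\subsection{Other Boundedness Conditions}
\label{sec:variants}

The following consequences are not used in the proof of Theorem \ref{thm:main}. Both assume A1--A4.

\textbf{Bounded Sublevel Set.}
Suppose that $D:=1+\sup_{\psi\in\Omega}\|\hat\psi-\psi\|_{H(\psi)}$ is finite.
For $r\le\min(1,\sigma R/(KLD))$, Lemma \ref{lem:step} shows that each step from an infeasible point of $\Omega$ lowers $V$ by at least $\sigma r/(2D)$.
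Feasibility is then reached within $\lceil2DV(\psi_0)/(\sigma r)\rceil$ steps.

\textbf{Constants of the Original Proof.}
\citet[Appendix A.1]{sdac} use three constants $m$, $M$, and $T$ as if they were independent of the iterate and of $\epsilon$.
Suppose that just two of them are granted in this uniform sense, with no upper bound on $H$: that $\|g_k\|_{H^{-1}}\ge m>0$ whenever $f_k\ge r\|g_k\|_{H^{-1}}$, and that $\|g^*\|_H\le T\sqrt\epsilon$.
At an infeasible point, we then have $C\ge\min(mr,\zeta)$ and $\beta\ge b:=\min(1,\sqrt2/T)$.
For $r\le\min(\zeta/m,\,bmR/(KL))$, inequality (\ref{eq:descent}) shows that $V$ falls by at least $bmr/2$ per step until the policy is feasible.
This recovers the original conclusion, with $E$ independent of $\psi_0$ whenever $m$ and $T$ are.

\subsection{Proof of Theorem \ref{thm:td}}
\label{sec:tdproof}

\begin{proof}
The importance weights in (\ref{eq:operator}) turn $\mathbb E_\mu$ into $\mathbb E_\pi$, so the $i$th term has total mass $\lambda^i$.
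Thus $\mathcal T$ follows $\pi$ for $i+1$ transitions with probability $(1-\lambda)\lambda^i$ and then samples from $Z$.
By the Markov property, $n$ applications follow $\pi$ for a random number $\tau\ge n$ of transitions, independent of the trajectory.
With $Y:=\sum_{t<\tau}\gamma^tX_t$,
\[
Z_n(s,a)\stackrel{D}{=}Y+\gamma^\tau Z_0(s_\tau,a_\tau),\qquad
Z^\pi(s,a)\stackrel{D}{=}Y+\gamma^\tau Z^\pi(s_\tau,a_\tau).
\]
The right-hand sides differ by at most $\gamma^n\bigl(|Z_0(s_\tau,a_\tau)|+|Z^\pi(s_\tau,a_\tau)|\bigr)$.
Under tightness this tends to zero in probability, which gives convergence in distribution.

For the rate, let $\Delta_{s,a}$ be the CDF of $Z_0(s,a)$ minus that of $Z^\pi(s,a)$.
The CDFs of the two right-hand sides differ at $x$ by $\mathbb E[\Delta_{s_\tau,a_\tau}((x-Y)/\gamma^\tau)]$.
By Jensen's inequality and a change of variable, the $p$th power of the $L^p$ norm of this difference is at most
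$\mathbb E[\gamma^\tau\|\Delta_{s_\tau,a_\tau}\|_p^p]\le\gamma^n\,\bar l_p(Z_0,Z^\pi)^p$.
\end{proof}

\end{document}
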